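# Optimal Partial Quantum Shadow Tomography for Structured Operators using Tilted Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial quantum shadow tomography (PQST) uses local Pauli bases to estimate observables whose Pauli strings contain at most $k$ factors $X$ or $Y$ and any number of factors $Z$. We show that Pauli bases are polynomially suboptimal for this task when $k\ge2$, and we give an optimal replacement. For fixed $k$ and unit-norm observables on $n$ qubits, the best worst-case variance of any Pauli protocol is $\Theta(n^{k+\lfloor k/2\rfloor})$. Measuring each qubit along an axis tilted slightly away from $\hat z$ lowers the variance to at most $(9en/k)^k$. No single-copy measurement achieves a better order in $n$, even with entangling gates. For $k\ge 2$ and absolute row sums at most one, the protocol also attains the exact asymptotic optimum among separable measurements, which is $\frac12(4en/k)^k$. We prove corresponding sample complexity bounds, and show that the gap persists against adaptive Pauli measurements. For X-structured operators, the optimal separable variance is $(1+o(1))2^n$.

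## I. Introduction

Shadow tomography [1] predicts many expectation values without reconstructing the state. Classical shadows [2] do so from a record of randomized measurements taken before the observables are chosen. Their cost is governed by the variance of one snapshot. This variance can often be lowered without extra gates, by biasing the measurement bases [3] or changing the post-processing [4, 5]. Pauli bases are the usual choice when only single-qubit control is available, and for full state tomography they are nearly optimal among single-qubit measurements [6].

Sengupta, Chatterjee, Sreejith and Mahesh [7] introduced PQST, which groups matrix elements by *active order*, the Hamming distance between their two indices. For order $k$, it measures $k$ qubits in the $X$ or $Y$ basis and the rest in the $Z$ basis. This takes $p=2^k\binom nk+1$ settings. Similar measurements are used for state certification in Ref. [8].

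For X-structured operators, Ref. [7] bounds the variance by $2(2^n+1)\|O\|_\infty^2$. For $k$-active operators it states the bound $p\,2^{-n}\|O\|_{\rm HS}^2$. The latter holds when each setting diagonalizes at most one Pauli string of $O$, but it fails in general (Sec. V). More recently, Faroß *et al.* [9] obtained variance at most $(6+\pi)e\,n^k\|O\|_\infty^2$ for all observables of active order at most $k$. Their protocol measures in GHZ bases and therefore needs entangling gates.

Here we reach the order $n^k$ with single-qubit measurements, and prove that Pauli bases cannot reach it. For fixed $k$ and $\|O\|_\infty\le1$, the results compare as follows.

| Measurement | Entangling gates | Worst-case variance |
|---|---|---|
| Best Pauli protocol, including all variants of PQST | none | $\Theta(n^{k+\lfloor k/2\rfloor})$ (Theorem 2) |
| Selective GHZ bases | required | $O(n^k)$ [9] |
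| Tilted single-qubit bases | none | $O(n^k)$ (Theorem 1) |
| Any single-copy measurement | allowed | $\Omega(n^k)$ (Theorem 3) |

Our upper bound holds with the operator norm replaced by the largest Euclidean row norm, which can be much smaller. The estimator reads only one row of $O$ per snapshot.

Several ingredients have precedents. Measurement axes on a cone go back to Newton and Young [10]. Our estimator is a non-Hermitian dual frame, in the spirit of Refs. [4, 5] and of direct state measurement [11]. Its signed bit flips are a form of probabilistic error cancellation [12]. The lower bounds use the Cramér–Rao inequality and information-theoretic reductions like those of Refs. [2, 13, 14], applied to new hard instances.

Section II defines the problem and treats one qubit, and Sec. III gives the $n$-qubit protocol. Section IV states the bounds. Examples follow in Sec. V and open questions in Sec. VI. The proofs are in the appendices.

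## II. Theory

### A. Structured operators and worst-case variance

We identify subsets of $[n]$ with bit strings and write $O_{xy}=\langle x|O|y\rangle$. For $1\le k\le n$, let $\mathcal O_k$ be the set of Hermitian operators with $O_{xy}=0$ whenever $|x\oplus y|>k$. These are the real combinations of Pauli strings with at most $k$ factors $X$ or $Y$. Throughout,
$$h=\lfloor k/2\rfloor,\qquad \binom n{\le k}=\sum_{j\le k}\binom nj .$$
We use two row norms,
$$\|O\|_{(2)}^2=\max_x\sum_y|O_{xy}|^2,\qquad \|O\|_{(1)}=\max_x\sum_y|O_{xy}| .$$
For Hermitian $O$ they satisfy $\|O\|_{(2)}\le\|O\|_\infty\le\|O\|_{(1)}$.

A randomized measurement of one copy is a POVM whose outcome includes the setting. We call it *separable* if every effect is a nonnegative combination of projectors onto product vectors. We call it *Pauli* if these vectors can be taken to be products of Pauli eigenstates. The Pauli class includes every distribution on $\mathrm{Cl}(2)^{\otimes n}$, and allows feed-forward between qubits.

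For a class $\mathcal C\in\{\mathrm{Pauli},\mathrm{sep},\mathrm{all}\}$, define
$$V_{\mathcal C}(n,k)=\inf_{\mathsf M\in\mathcal C}\ \sup_{O\in\mathcal O_k,\ \|O\|_\infty\le1}\ \inf_{\hat O}\ \sup_\rho\ \mathrm{Var}_\rho[\hat O].\tag{1}$$
Here $\hat O$ ranges over all estimators based on $\mathsf M$ that are unbiased for every state. It may depend on $O$ in any way. Let $V^{(1)}_{\mathcal C}\le V_{\mathcal C}$ be the same quantity with the constraint $\|O\|_{(1)}\le1$.

### B. Estimation using Pauli bases

Consider the following version of PQST. Choose a uniformly random set $A$ with $|A|\le k$. Measure each qubit of $A$ in $X$ or $Y$ at random, and the others in $Z$. Appendix B 2 shows that the natural estimator satisfies
$$\mathbb E[\hat O^2]=\binom n{\le k}\sum_z\rho_{zz}\sum_{(x,y):\,z\in[x,y]}|O_{xy}|^2,\tag{2}$$
where $[x,y]$ is the smallest subcube containing $x$ and $y$.

Thus $O_{xy}$ adds noise whenever the state has weight anywhere between $x$ and $y$. The operator norm limits the weight of the entries that share an endpoint. However, on the order of $n^h$ entries of modulus one can share an interior point. We avoid this loss by estimating each entry from outcomes near an endpoint.

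### C. Tilted protocol for a 1-qubit system

Fix $0<q\le1/4$ and put
$$s=\sqrt q,\qquad c=\sqrt{1-q},\qquad \lambda=1-2q,\qquad\gamma=\frac{\lambda}{c^3s}.$$
For a bit $b$ with complement $\bar b$, and a phase $\omega\in\Omega=\{\pm1,\pm i\}$, let
$$|b,\omega\rangle=c|b\rangle+s\omega|\bar b\rangle,\qquad \Pi_{b,\omega}=|b,\omega\rangle\langle b,\omega| .$$
Choose $\nu\in\Omega$ uniformly and measure in the orthonormal basis $\{|0,\nu\rangle,|1,-\nu^*\rangle\}$. Its axis makes the angle $2\arcsin s$ with $\hat z$. Recording the label $(b,\omega)$ of the observed vector gives the POVM $\{\Pi_{b,\omega}/4\}$.

Averaging over uniform $\omega$ gives
$$\mathbb E_\omega[\Pi_{b,\omega}]=c^2|b\rangle\langle b|+s^2|\bar b\rangle\langle\bar b|,\qquad \mathbb E_\omega[\omega\,\Pi_{b,\omega}]=cs\,|b\rangle\langle\bar b| .\tag{3}$$
So $b$ is a computational-basis outcome with error rate $q$, and $|b\rangle\langle\bar b|$ can be estimated from the shots with outcome $b$ alone.

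## III. Generalized Protocol

For $n$ qubits, each copy of $\rho$ is processed as follows.

(i) Measure every qubit independently as in Sec. II C, obtaining $b\in\{0,1\}^n$ and $\omega\in\Omega^n$.

(ii) Draw a set $E\subseteq[n]$ classically, including each site independently with probability $q$. Put $x=b\oplus E$ and store $(x,E,\omega)$.

(iii) Given an observable $O$, return $\hat O=\operatorname{Re}F_O$, where
$$F_O=\frac{(-1)^{|E|}}{\lambda^n}\sum_{A\subseteq[n]\setminus E}\gamma^{|A|}\,\omega_A\,O_{x,\,x\oplus A},\qquad\omega_A=\prod_{j\in A}\omega_j .\tag{4}$$

Only row $x$ of $O$ enters Eq. (4). Appendix A shows that $\mathbb E[\hat O]=\mathrm{Tr}(\rho O)$ for every Hermitian $O$.

## IV. Sample Complexity and Error Estimation

### A. X-tomography

An X-structured operator has only diagonal and anti-diagonal entries. For this class, reweighting the settings of Ref. [7] asymptotically halves the bound given there, and the result is optimal.

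**Proposition.** Let $V_X$ be defined by Eq. (1) with separable measurements and X-structured observables. Then
$$2^n+1\le V_X\le(2^{n/2}+1)^2 .$$

### B. Non-X tomography

Our main result bounds the variance of the tilted protocol.

**Theorem 1.** Let $O\in\mathcal O_k$ and $0<q\le k/(4n)$. For every state, the estimator of Sec. III satisfies
$$\mathbb E[\hat O^2]\le e^{6qn}\Big(\frac3{2q}\Big)^k\|O\|_{(2)}^2,\qquad \mathbb E[\hat O^2]\le\frac12\,e^{4qn}q^{-k}\,\|O\|_{(1)}^2.\tag{5}$$
The choices $q=k/(6n)$ and $q=k/(4n)$ give, respectively,
$$\mathrm{Var}[\hat O]\le\Big(\frac{9en}k\Big)^k\|O\|_{(2)}^2,\qquad \mathrm{Var}[\hat O]\le\frac12\Big(\frac{4en}k\Big)^k\|O\|_{(1)}^2 .\tag{6}$$

The order need not be known in advance. With $q=1/(6n)$, one data set gives variance at most $e(9n)^k\|O\|_{(2)}^2$ for all $k$ at once.

No choice of Pauli settings, weights or post-processing matches this.

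**Theorem 2.** For $n\ge4k$,
$$\frac1{2^{k+1}}\binom nk\Big(\frac n{4k}\Big)^h\le V^{(1)}_{\rm Pauli}(n,k)\le V_{\rm Pauli}(n,k)\le2\binom n{\le k}\binom n{\le h}.$$

For fixed $k$, tilting therefore gains a factor of order $n^{\lfloor k/2\rfloor}$. In general the gain is at least $\frac12(18e)^{-k}(n/4k)^h$. This is exponential in $n$ when $k/n$ is a sufficiently small constant.

The next theorem shows that Theorem 1 is optimal.

**Theorem 3.** (a) For all $n$ and $k$, $V^{(1)}_{\rm all}(n,k)\ge\binom nk$.

(b) For fixed $k\ge2$ and $n\to\infty$,
$$V^{(1)}_{\rm sep}(n,k)=\Big(\frac12+o(1)\Big)\Big(\frac{4en}k\Big)^k .$$

By (a), entangling gates can improve the prefactor in Eq. (6) but not the power of $n$. By (b), no separable measurement improves even the leading constant of the second bound.

### C. Number of copies

Suppose that $N$ copies are measured one at a time. Afterwards, $M$ observables in $\mathcal O_k$ of operator norm at most one are revealed. With probability at least $2/3$, all their expectation values must be estimated to within $\varepsilon$. The post-processing is arbitrary and may be biased. A protocol is *adaptive* if the measurement of a copy may depend on outcomes from earlier copies.

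**Theorem 4.** Fix $k$. Let $n$ be sufficiently large, $0<\varepsilon\le1/10$ and $2\le M\le2^n$.

(a) The optimal number of copies for nonadaptive single-copy measurements is $\Theta(n^k\varepsilon^{-2}\log M)$, and the tilted protocol attains it. For nonadaptive Pauli measurements it is $\Theta(n^{k+h}\varepsilon^{-2}\log M)$.

(b) Even for one observable, adaptive single-copy protocols need $\Omega(n^k\varepsilon^{-2})$ copies. Adaptive Pauli protocols need $\Omega(n^{k+h}\varepsilon^{-2}/\log^kn)$ copies.

The implied constants depend only on $k$.

## V. Examples

*Hopping of one excitation.* Let $n$ be even, let $|\{j\}\rangle$ be the state with only qubit $j$ excited, and take
$$O=\sum_{j=1}^{n/2}|\{2j-1\}\rangle\langle\{2j\}|+\text{h.c.},\qquad\rho=|0\rangle\langle0|^{\otimes n}.$$
Then $O$ is 2-active, $\|O\|_\infty=\|O\|_{(1)}=1$ and $\|O\|_{\rm HS}^2=n$. Each pair contributes $\frac12(XX+YY)\otimes|0\rangle\langle0|^{\otimes(n-2)}$.

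The estimator of Ref. [7] equals $\pm p/2$ for $n$ of its $p$ settings and vanishes for the others. Its variance is $pn/4$, which exceeds the stated bound $pn/2^n$ for $n\ge4$. With the full set of $p=4\binom n2+1$ settings, this variance is asymptotic to $n^3/2$. Equation (6) gives at most $2e^2n^2$, which is smaller from $n=32$ on.

*Operators with diagonal phases.* Conjugation by a diagonal unitary $D$ preserves the active order and both row norms. Thus Theorem 1 covers $DOD^\dagger$ at the same cost as $O$, even when it contains exponentially many Pauli strings. For example, $D(\sum_jX_j)D^\dagger$ has squared row norm $\|\cdot\|_{(2)}^2=n$, whereas its squared operator norm is $n^2$.

## VI. Conclusion

For observables of bounded active order, a small tilt of the measurement axes gives the best scaling in $n$ available to any single-copy measurement. Pauli bases lose a factor of order $n^{\lfloor k/2\rfloor}$.

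Two gaps remain. In the operator norm, our bounds place $V_{\rm sep}$ between $(\frac12-o(1))(4en/k)^k$ and $(9en/k)^k$ for fixed $k\ge2$, so its leading constant is open. We also do not know whether adaptive Pauli protocols can gain the logarithmic factor allowed by Theorem 4(b).

## Appendix A: Expectation value of the estimator

Equation (4) defines $F_O$ for every matrix $O$ and is linear in $O$. It suffices to prove $\mathbb E[F_O]=\mathrm{Tr}(\rho O)$ for $O=\bigotimes_j|a_j\rangle\langle a'_j|$. For such $O$, the function $F_O$, the POVM and the law of $E$ all factor over sites. We therefore compute, on one site, the sum of the effects weighted by the estimator.

If $a'=a$, the estimator equals $1/\lambda$ when $b=a$ and the site is outside $E$. It equals $-1/\lambda$ when $b=\bar a$ and the site is in $E$. Otherwise it is zero. By Eq. (3), the weighted sum is
$$\frac{c^2\,\mathbb E_\omega\Pi_{a,\omega}-s^2\,\mathbb E_\omega\Pi_{\bar a,\omega}}\lambda=\frac{c^4-s^4}\lambda|a\rangle\langle a|=|a\rangle\langle a| .$$

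If $a'=\bar a$, the estimator equals $\gamma\omega/\lambda$ when $b=a$ and the site is outside $E$, and is zero otherwise. The weighted sum is
$$c^2\,\frac\gamma\lambda\,cs\,|a\rangle\langle\bar a|=|a\rangle\langle\bar a|.$$

Taking tensor products proves the claim for every $\rho$. For Hermitian $O$ the expectation is real, so $\operatorname{Re}F_O$ is unbiased too.

## Appendix B: Upper bounds on the variance

### 1. X-observables

Write $O=O_d+\sum_{P\in\{X,Y\}^{\otimes n}}a_PP$ with $O_d$ diagonal. With probability $t$, measure in the computational basis and return $O_{bb}/t$. Otherwise measure a uniformly random $P$ and return its observed eigenvalue times $2^na_P/(1-t)$.

This estimator is unbiased. Since $\sum_Pa_P^2\le2^{-n}\mathrm{Tr}\,O^2\le\|O\|_\infty^2$, its second moment is at most $[1/t+2^n/(1-t)]\|O\|_\infty^2$. The choice $t=1/(1+2^{n/2})$ gives the upper bound in the Proposition.

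### 2. Non-X observables with Pauli bases

Write $O=\sum_{|A|\le k}\sum_{P\in\{X,Y\}^A}P\otimes D_{A,P}$, where $D_{A,P}$ is diagonal on the complement of $A$. In setting $(A,P)$, return $\binom n{\le k}2^{|A|}$ times the observed eigenvalue of $P\otimes D_{A,P}$. This is unbiased, with second moment
$$\binom n{\le k}\sum_z\rho_{zz}\sum_{A,P}2^{|A|}D_{A,P}(z)^2 .$$
By orthogonality of Pauli strings, $\sum_P2^{|A|}D_{A,P}(z)^2$ is the sum of $|O_{x,x\oplus A}|^2$ over all $x$ that agree with $z$ outside $A$. This proves Eq. (2).

If $z\in[x,y]$ and $|x\oplus y|\le k$, then $x$ or $y$ lies within distance $h$ of $z$. The inner sum in Eq. (2) is therefore at most $2\binom n{\le h}\|O\|_{(2)}^2$. This proves the upper bound in Theorem 2.

### 3. Non-X observables with tilted bases

**Lemma 1.** Let $f=\sum_Af_A\omega_A$ and $g=\sum_Tg_T\omega_T$, with $\omega$ uniform on $\Omega^n$. Then
$$\mathbb E_\omega|fg|^2\le\sum_A(3/2)^{|A|}|f_A|^2\ \sum_T3^{|T|}|g_T|^2 .$$

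*Proof.* The monomials $\prod_j\omega_j^{m_j}$ with $m\in\{0,1,2\}^n$ are orthonormal. In $fg$, the coefficient of such a monomial is $\sum f_Ag_T$, taken over the pairs with $1_A+1_T=m$. Over these pairs,
$$\sum(2/3)^{|A|}(1/3)^{|T|}=(2/9)^{\#\{j:\,m_j=2\}}\le1 .$$
By Cauchy–Schwarz, the squared modulus of the coefficient is at most $\sum(3/2)^{|A|}3^{|T|}|f_Ag_T|^2$. Summing over $m$ finishes the proof. ∎

We need two numerical facts. For $q\le1/4$,
$$\gamma^2=\Big(\frac{1-2q}{1-q}\Big)^2\frac1{q(1-q)}\ge\frac49\cdot\frac{16}3>2.\tag{B1}$$
For $4qn\le k\le n$,
$$q^k\lambda^{-2n}\gamma^{2k}=(1-2q)^{-2(n-k)}(1-q)^{-3k}\le e^{4qn}.\tag{B2}$$
To prove Eq. (B2), note that the middle expression decreases in $k$, because $(1-2q)^2\le(1-q)^3$. So we may set $k=4qn$. Using $-\ln(1-y)\le y+y^2/(2-2y)$ and $1-4q\le(1-2q)^2$, its logarithm divided by $n$ is at most
$$2(1-4q)\Big(2q+\frac{2q^2}{1-2q}\Big)+12q\Big(q+\frac23q^2\Big)\le(4q-12q^2-8q^3)+(12q^2+8q^3)=4q .$$

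*First bound of Theorem 1.* The second moment is linear in $\rho$, so assume $\rho=|\xi\rangle\langle\xi|$. The outcome $(b,\omega)$ has probability $4^{-n}|g_b(\omega)|^2$, where
$$g_b(\omega)=\langle\xi|b,\omega\rangle=\sum_Tc^{n-|T|}s^{|T|}\,\xi^*_{b\oplus T}\,\omega_T .$$
For fixed $b$ and $E$, apply Lemma 1 with $f=F_O$ and $g=g_b$. By Eq. (B1), the first factor is at most $\lambda^{-2n}(3\gamma^2/2)^k\|O\|_{(2)}^2$. The second factor, summed over $b$, is
$$\sum_T(1-q)^{n-|T|}(3q)^{|T|}\sum_b|\xi_{b\oplus T}|^2=(1+2q)^n\le e^{2qn}.$$
Averaging over $E$ and using Eq. (B2) gives $\mathbb E|F_O|^2\le e^{6qn}(3/2q)^k\|O\|_{(2)}^2$.

*Second bound of Theorem 1.* Assume $\|O\|_{(1)}=1$. The matrix $(|O_{xy}|)$ is doubly substochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of partial permutation matrices. Restoring the phases writes $O$ as a convex combination of matrices $W$ supported within the support of $O$. Each row of $W$ has at most one nonzero entry, of modulus one. By convexity it suffices to bound $\mathbb E(\operatorname{Re}F_W)^2$.

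For fixed $b$ and $E$, the function $F_W$ is zero or has the form $\eta\lambda^{-n}\gamma^{|A|}\omega_A$, with $|\eta|=1$ and $|A|\le k$. Each $\omega_j$ occurs in $|g_b|^2$ only with exponents $-1,0,1$. Hence $\mathbb E_\omega[|g_b|^2\omega_A^2]=0$ for $A\ne\emptyset$, and the conditional second moment of $\operatorname{Re}F_W$ equals $\frac12\lambda^{-2n}\gamma^{2|A|}$. For $A=\emptyset$ it is at most $\lambda^{-2n}$.

By Eq. (B1), both values are at most $\frac12\lambda^{-2n}\gamma^{2k}$. Equation (B2) completes the proof of Theorem 1. ∎

Median-of-means estimation turns a variance bound $V$ into a sample bound $O(V\varepsilon^{-2}\log M)$ [2]. This gives the upper bounds in Theorem 4.

## Appendix C: Lower bounds

### 1. General reduction

Splitting effects into rank-one parts loses no information. We may thus assume that the effects are $2^nw_o|\psi_o\rangle\langle\psi_o|$, with $\sum_ow_o=1$ and unit vectors $\psi_o$ of the allowed type. Write $\langle\cdot\rangle_o$ for the expectation in $\psi_o$. For continuous outcomes, sums become integrals.

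A *pattern* consists of:

- a set $\Lambda$ of $L$ qubits;
- a matching $x\leftrightarrow x\oplus A(x)$ with $|A(x)|=k$, covering a fraction $\beta>0$ of $\{0,1\}^\Lambda$;
- a nonempty set $C\subseteq\{0,1\}^\Lambda$.

The pattern may be random, with $L$ and $\beta$ fixed. Give each matched pair an independent uniform phase $\zeta_{xy}\in\Omega$. For a parameter $0<\delta\le1/2$, set
$$O=\sum_{\{x,y\}\ \rm matched}\big(\zeta_{xy}|x\rangle\langle y|+\text{h.c.}\big)\otimes Z^{\otimes(n-L)},\qquad R=(1-\delta)\mathbb 1+\delta\frac{2^L}{|C|}\sum_{x\in C}|x\rangle\langle x|\otimes\mathbb 1 .$$
Then $O\in\mathcal O_k$ and $\|O\|_{(1)}=1$. The operator $\rho_0=R/2^n$ is a state with $\mathrm{Tr}(\rho_0O)=0$. Define
$$J=\mathbb E\sum_ow_o\frac{\langle O\rangle_o^2}{\langle R\rangle_o},$$
where the expectation is over the pattern and the phases.

**Lemma 2.** Suppose that $J\le J_*$ for every measurement in a class $\mathcal C$.

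(a) $V^{(1)}_{\mathcal C}\ge\beta^2/J_*$.

Suppose also that $\beta=1$, $\delta=1/2$ and $\varepsilon\le1/10$.

(b) If $2\le M\le e^{2^L/16}/15$, nonadaptive protocols need $N=\Omega(\log M/(J_*\varepsilon^2))$ copies.

(c) If $R$ is not random, adaptive protocols need $N=\Omega(1/(J_*\varepsilon^2))$ copies for one observable.

*Proof.* (a) Averaging over an estimator's internal randomness cannot increase its variance, so let $\hat O$ be a function of $o$. Unbiasedness means $O=2^n\sum_ow_o\hat O(o)|\psi_o\rangle\langle\psi_o|$. Hence $\beta=2^{-n}\mathrm{Tr}\,O^2=\sum_ow_o\hat O(o)\langle O\rangle_o$. Cauchy–Schwarz gives
$$\beta^2\le\mathrm{Var}_{\rho_0}[\hat O]\ \sum_ow_o\frac{\langle O\rangle_o^2}{\langle R\rangle_o}.\tag{C1}$$
For some pattern and phases, the last sum is at most $J_*$.

(b) Draw one pattern and $M$ independent sets of phases, giving $O_1,\dots,O_M$. Draw a uniform index $a$, and run the protocol on $\rho_a=(R+5\varepsilon O_a)/2^n$. This is a state because $R\ge\mathbb 1/2$.

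We have $\mathrm{Tr}(\rho_aO_a)=5\varepsilon$. For $j\ne a$, $\mathrm{Tr}(\rho_aO_j)$ is $5\varepsilon$ times an average of $2^{L-1}$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $5\varepsilon/2$ with probability at most $e^{-2^L/16}$. So the largest estimate identifies $a$ with probability at least $2/3-1/15=3/5$.

If the protocol is run on $\rho_0$ instead, this probability is $1/M$. By data processing, the relative entropy of the first experiment with respect to the second is $\Omega(\log M)$. Relative entropy is at most the $\chi^2$ divergence, so each copy contributes at most $25\varepsilon^2J_*$ on average. This proves (b).

(c) Once $O$ is revealed, the protocol distinguishes $\rho_0$ from $\rho'=(R+3\varepsilon O)/2^n$ with probability at least $2/3$. The relative entropy of the $\rho_0$ experiment with respect to the $\rho'$ experiment is therefore $\Omega(1)$.

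Expand it by the chain rule. Under $\rho_0$, the earlier outcomes are independent of $O$, because $R$ is fixed. Since $\rho'\ge\frac25\rho_0$, the $\chi^2$ bound shows that each copy contributes at most $\frac52\cdot9\varepsilon^2J_*$. ∎

To bound $J$, fix a vector $\psi$, and let $u$ be its computational-basis distribution on $\Lambda$. If $\psi$ is a product vector or $\Lambda=[n]$, averaging over the phases gives
$$\Phi:=\mathbb E_\zeta\frac{\langle O\rangle^2}{\langle R\rangle}=\prod_{j\notin\Lambda}\langle Z_j\rangle^2\ \frac{\sum_{x\ \rm matched}u(x)\,u(x\oplus A(x))}{1-\delta+\delta\,2^Lu(C)/|C|}.\tag{C2}$$

### 2. Arbitrary measurements, and X-observables

Take $\Lambda=[n]$ and $C=\{0,1\}^n$, so that $R=\mathbb 1$. Let $A(x)=A$ be a single uniformly random $k$-set. By Eq. (C2),
$$\mathbb E\Phi=\binom nk^{-1}\sum_{|x\oplus y|=k}u(x)u(y)\le\binom nk^{-1}.$$
Lemma 2 gives Theorem 3(a) and the lower bounds for unrestricted single-copy measurements in Theorem 4.

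For the Proposition, choose $O$ uniformly from the $2^n+1$ strings in $\{X,Y\}^{\otimes n}\cup\{Z^{\otimes n}\}$. In a product vector, their squared expectations sum to at most $\prod_j(\langle X_j\rangle^2+\langle Y_j\rangle^2+\langle Z_j\rangle^2)=1$. The derivation of Eq. (C1), with $R=\mathbb 1$ and $\beta=1$, gives $V_X\ge2^n+1$.

### 3. Pauli measurements

*The pattern.* We use Hamming codes. Let $m=2^r$ be the largest power of two with $m\le n/(k+1)$. Since $n\ge4k$, we have $m\ge2$ and $m\ge n/(4k)$. Take $k-h$ blocks of $m$ qubits, so that $L=(k-h)m\le n/2$.

Label the qubits of each block by $\mathbb F_2^r$. The *syndrome* of $x$ in a block is the sum of the labels of its ones. For each of the first $h$ blocks, draw an independent uniform nonzero $\tau\in\mathbb F_2^r$. If $x$ has syndrome $\sigma$ in that block, put the qubits labelled $\sigma$ and $\sigma+\tau$ into $A(x)$. If $k$ is odd, also put into every $A(x)$ the same uniformly random qubit of the last block.

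Flipping $A(x)$ changes $\sigma$ to $\sigma+\tau$. Thus $A(x\oplus A(x))=A(x)$, and we have a perfect matching.

Let $C$ consist of the strings whose first $h$ syndromes vanish. It has density $m^{-h}$. Flipping only the qubit labelled $\sigma$ in each of these blocks sends $x$ to a point
$$x^\circ\in C\cap[x,x\oplus A(x)].$$

Take $\delta=1/2$. Let $\psi$ be a product of Pauli eigenstates, and let $B$ be the set of qubits in $X$ or $Y$ eigenstates. If $B\not\subseteq\Lambda$, then $\Phi=0$. Otherwise $u$ is uniform on a subcube $Q$ with free coordinates $B$, and
$$\Phi=\frac{2\cdot4^{-|B|}K}{1+m^hu(C)},\qquad K=\#\{x\in Q:A(x)\subseteq B\}.\tag{C3}$$
If $K>0$, then $Q$ contains some $x^\circ$, so $u(C)\ge2^{-|B|}$.

*Nonadaptive protocols.* Translate the matching and $C$ by the same uniformly random string. Then place the $L$ qubits by a uniformly random injection into $[n]$.

Equation (C3) gives $\Phi\le2m^{-h}2^{-|B|}K$. Averaging over the translation and the injection yields
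$$\mathbb E\Phi\le2m^{-h}\Pr[A\subseteq B\subseteq\Lambda],$$
where $A\subseteq\Lambda$ is a uniformly random nested pair of sets of sizes $k$ and $L$. Since $L\le n/2$,
$$\Pr[A\subseteq B\subseteq\Lambda]\le\binom{|B|}k\binom nk^{-1}2^{-(|B|-k)}\le2^k\binom nk^{-1}.$$
Hence $J\le2^{k+1}m^{-h}/\binom nk$. Lemma 2(a) gives the lower bound in Theorem 2. Lemma 2(b) gives the Pauli lower bound in Theorem 4(a). Its condition on $M$ holds for large $n$, because $L\ge n/(4k)$.

*Adaptive protocols.* Now fix the placement and omit the translation, so that $R$ is not random.

Consider the strings $x\in Q$ for which the $h$ qubits of $x\oplus x^\circ$ lie in $B$. Each is determined by $x^\circ\in Q\cap C$ and those qubits, so there are at most $2^{|B|}u(C)|B|^h$ of them. The other $k-h$ elements of $A(x)$ are independent, and each is uniform on at least $m-1$ qubits. Therefore
$$\mathbb EK\le2^{|B|}u(C)\,|B|^k(m-1)^{h-k}.$$
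Since $u(C)$ is either zero or at least $2^{-|B|}$, Eq. (C3) gives
$$\mathbb E\Phi\le\frac{2u(C)}{(m-1)^{k-h}}\cdot\frac{|B|^k}{2^{|B|}+m^h}\le u(C)\cdot O_k\Big(\frac{\log^km}{m^k}\Big).$$
The last step follows by splitting into the cases $2^{|B|}\le m^h$ and $2^{|B|}>m^h$.

Completeness of the POVM gives $\sum_ow_ou_o(C)=m^{-h}$. Hence $J=O_k(n^{-k-h}\log^kn)$, and Lemma 2(c) completes the proof of Theorem 4. ∎

### 4. The exact constant for separable measurements

Fix $k\ge2$ and $0<\delta\le1/2$. Write
$$I(x,A)=\{x\oplus T:\ \emptyset\ne T\subsetneq A\}$$
for the interior of the subcube $[x,x\oplus A]$.

*The pattern.* We construct a sparse set that contains the interiors of an almost perfect matching, a discrete analogue of a Nikodym set.

Split $L=km$ qubits into blocks $A_1,\dots,A_m$ of size $k$. Call two strings equivalent if they differ by a union of blocks. Put each equivalence class into $C$ independently with probability $\alpha=\delta^3/2$.

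Call block $j$ *good* for $x$ if $I(x,A_j)\subseteq C$. This property depends only on the class of $x$. If $x$ has a good block, let $A(x)$ be the first one. Since $x$ and $x\oplus A(x)$ are equivalent, this defines a matching.

The set $I(x,A_j)$ meets $2^{k-1}-1$ classes, and different $j$ give disjoint families of classes. So $x$ is unmatched with probability $(1-\alpha^{2^{k-1}-1})^m$. Choose $m=m(k,\delta)$ so that this is at most $\alpha$. Then for some choice of $C$, the density of $C$ and the unmatched fraction sum to at most $\delta^3$. Fix this choice. It satisfies
$$\beta\ge1-\delta^3,\qquad \delta\,2^L/|C|\ge\delta^{-2},\qquad I(x,A(x))\subseteq C\ \text{ for all matched }x .$$
Translate and place this pattern uniformly at random, as above. Note that $L$ does not depend on $n$.

*Reduction to one subcube.* Fix a product vector $\psi$. Put
$$S_j=1-\langle Z_j\rangle^2,\qquad S(T)=\sum_{j\in T}S_j,\qquad\mu=S([n]).$$
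In the term of Eq. (C2) indexed by $x$, use $u(C)\ge u(I(x,A(x)))$. Averaging over the translation and the placement gives
$$\mathbb E\Phi\le\mathbb E_{A\subseteq\Lambda}\Big[e^{-\mu+S(\Lambda)}\sum_{z\in\{0,1\}^\Lambda}\frac{u(z)\,u(z\oplus A)}{1-\delta+\delta^{-2}u(I(z,A))}\Big].$$

The right side is unchanged if $0$ and $1$ are exchanged on any qubit. We may therefore assume that each qubit $j$ gives outcome $1$ with probability $q_j\le1/2$. Then $S_j=4q_j(1-q_j)$ lies between $2q_j$ and $4q_j$.

Let $z'$ be the restriction of $z$ to $\Lambda\setminus A$, and let $u'$ be the corresponding marginal. Then $u(z)u(z\oplus A)=u'(z')^2\prod_{j\in A}(S_j/4)$, so
$$\mathbb E\Phi\le e^{-\mu}\,\mathbb E\Big[U\prod_{j\in A}\frac{S_j}4\Big],\qquad U=e^{S(\Lambda)}\sum_z\frac{u'(z')^2}{1-\delta+\delta^{-2}u(I(z,A))}.\tag{C4}$$

*Bound on $U$.* We always have $U\le2^{k+1}e^L$. Suppose that $S(\Lambda\setminus A)\le\delta$. Then $u'(0)\ge1-\delta/2\ge1/2$ and $e^{S(\Lambda)}\le e^{k+1}$. The terms of $U$ fall into three groups.

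1. *Terms with $z'\ne0$.* These contribute $O_k(\delta^2)$, because $\sum_{z'\ne0}u'(z')^2\le\delta^2/4$.

2. *Terms with $z'=0$ and $z\notin\{0,A\}$.* Here $0\in I(z,A)$ and $u(0)\ge2^{-k-1}$. These also contribute $O_k(\delta^2)$.

3. *The two terms $z\in\{0,A\}$.* Suppose first that $S_j>\delta$ for some $j\in A$. Since $k\ge2$, we have $\{j\}\in I(z,A)$, and $u(\{j\})\ge2^{-k-2}\delta$. The contribution is then $O_k(\delta)$. Otherwise $S(\Lambda)\le(k+1)\delta$, and the contribution is at most $2e^{(k+1)\delta}/(1-\delta)$.

Thus $U\le2+O_k(\delta)$ whenever $S(\Lambda\setminus A)\le\delta$. Given $A$, the mean of $S(\Lambda\setminus A)$ is at most $\mu L/n$. Markov's inequality gives
$$\mathbb E[U\mid A]\le2+O_k(\delta)+2^{k+1}e^L\frac{\mu L}{\delta n}.$$

*Conclusion of the proof.* We have $\sum_{|A|=k}\prod_{j\in A}S_j\le\mu^k/k!$. Moreover, $e^{-\mu}\mu^k\le(k/e)^k$, and $e^{-\mu}\mu^{k+1}$ is bounded in terms of $k$. Equation (C4) therefore gives, uniformly in $\psi$,
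$$\mathbb E\Phi\le\frac1{k!\binom nk}\Big(\frac k{4e}\Big)^k\big(2+O_k(\delta)+O_{k,\delta}(1/n)\big).$$
The same bound holds for $J$. Apply Lemma 2(a), let $n\to\infty$, and then let $\delta\to0$. This yields
$$\liminf_{n\to\infty}\ \Big(\frac k{4en}\Big)^kV^{(1)}_{\rm sep}(n,k)\ge\frac12 .$$
Together with Eq. (6), this proves Theorem 3(b). ∎
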